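# WORST-CASE BEHAVIOUR OF HYBRID NEWTON AND BARZILAI-BORWEIN METHODS FOR NONNEGATIVE LEAST-SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give lower bounds for methods that solve nonnegative least-squares problems by combining projected affine-scaling Newton steps with affine-scaling gradient steps, as proposed by Bellavia, Gondzio and Morini. The bounds hold in exact arithmetic, from suitable starting points, for methods that take the full projected Newton step whenever it passes the scaled Cauchy test. Suppose that at most $J$ gradient steps precede each Newton step, with any steplengths that keep the iterates in the initial level set. Then halving the objective gap can require $\Omega(\kappa/J^2)$ Newton steps, where $\kappa$ is the condition number of the Hessian. For fixed $J$ this order is sharp, provided the Barzilai-Borwein safeguard does not exceed the norm of the Hessian. If gradient steps are used only after the test fails, halving the gap can take $2^{n/24}$ iterations on sparse $n\times n$ matrices with condition number at most 44.

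## 1. Introduction

We consider the problem

$$\min_{x\ge0}\ q(x)=\tfrac12\|Ax-b\|^2, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has full column rank. Let $x^*$ be its solution, $f(x)=q(x)-q(x^*)$ the objective gap, and $\kappa$ the condition number of $H=A^TA$.

Two methods for (1.1) derive from the affine scaling of Coleman and Li [6]. The regularized Newton-like method GREN [2], which builds on [13], converges globally and has a quadratic local rate. The cyclic Barzilai-Borwein method AS_CBB [12] solves no linear systems and converges R-linearly to nondegenerate solutions. Bellavia, Gondzio and Morini [3] combined the two. Their hybrid method compares a projected Newton step with a scaled Cauchy step and calls AS_CBB when the comparison is unfavourable. Their implementation also calls it when the objective stagnates. In their experiments the combination is more robust than either component.

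We ask what such a combination can guarantee, and whether better switching rules or steplengths would improve the guarantee. We obtain two answers for methods that take the projected Newton step whenever it passes the Cauchy test.

1. Let at most $J$ gradient steps precede each Newton step. Their number and lengths may be chosen with full knowledge of the problem, provided the iterates stay in the initial level set. Halving the gap can still require $\Omega(\kappa/J^2)$ Newton steps (Corollary 6.2). The stagnation rule of [3] gives $O(\kappa)$ iterations when the Barzilai-Borwein safeguard is at most $\|H\|$ (Theorem 8.1). For fixed $J$, no other rule in this class has a better order.

2. Without the stagnation rule, there is no bound in terms of $\kappa$ alone. On well-conditioned problems the method can take exponentially many Newton steps without halving the gap, although each step is much better than the Cauchy step (Theorem 5.1). For normalized problems with $O(\log(1/\epsilon))$ variables, the worst-case number of iterations needed for $f\le\epsilon^2$ is $1/\epsilon$ up to logarithmic factors.

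For comparison, projected gradient descent halves the gap in $O(\kappa)$ iterations, and its accelerated version in $O(\sqrt\kappa)$, without linear solves [14]. Our results concern exact arithmetic. The starting points are chosen with the problems and lie close to the solution.

We are not aware of earlier global iteration bounds for the hybrid method. The closest lower bounds concern other algorithms. The Newton-min method for linear complementarity problems can cycle [4], and its Harker-Pang globalization can need $n$ iterations [8]. Newton's method can be as slow as steepest descent on nonconvex functions [5]. The active-set method can be exponential when it maximizes a convex function over a polytope [1]. Upper bounds for a different projected Newton method are given in [16]. In our examples the objective is a strongly convex quadratic, and every Newton step decreases it.

The construction uses several known ideas: logic with a conserved number of tokens [10], exponential transients in networks with a decreasing energy [11], and Markov's inequality for polynomials [15]. Circuits are encoded in the stationary points of box-constrained quadratic programs in [9]. Here the computation takes place along the iterates, which allows the Hessian to be well conditioned.

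Section 2 describes the methods, and Section 3 introduces the test problems. Section 4 analyzes one Newton step. The lower bounds are proved in Sections 5 and 6, and Section 7 shows that they persist under the column scaling of [3]. Upper bounds are given in Section 8.

### 1.1. Notations

The norm $\|\cdot\|$ is Euclidean, and $\|v\|_\Omega^2=v^T\Omega v$. We write $v=v^+-v^-$ for the positive and negative parts of a vector, $\mathbf 1$ for the vector of ones, and $\mathbf 1_M$ for the indicator of a set $M$. The gradient of $q$ is $g$, and the extreme eigenvalues of $H$ are $\lambda_{\min}$ and $\lambda_{\max}$. A subscript $k$ on a function denotes its value at $x_k$.

## 2. The hybrid methods

Let $x>0$ be nonoptimal. We call an index $i$ *frozen* if $g_i>0$ and $g_i^2>x_i$. Define diagonal matrices by

$$D_{ii}=\begin{cases}x_i&\text{if } g_i\ge0,\\ 1&\text{otherwise,}\end{cases}\qquad
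E_{ii}=\begin{cases}g_i&\text{if $i$ is frozen or } 0\le g_i<x_i^2,\\ 0&\text{otherwise.}\end{cases}$$

This is [3, (3.2)], with $E_{ii}=0$ understood for $g_i<0$, so that $E$ is nonnegative as required there. Put

$$W=(D+E)^{-1},\qquad S=(WD)^{1/2},\qquad N=H+D^{-1}E+\Delta,$$

where $\Delta$ is a diagonal regularization. Note that $S^2+WE=I$.

A *Newton step* is any vector $p$ satisfying

$$\|S(Np+g)\|\le\Lambda\|WDg\|^2,\qquad 0\le\Delta_{ii}\le\min\{1,\Lambda\|WDg\|\}, \tag{2.1}$$

where $\Lambda\ge0$ is fixed. These are the conditions for quadratic convergence in [3, §3]. The choice $\Lambda=0$ gives exact, unregularized steps. For $\sigma\in(0,1)$, the projected Newton step is

$$\hat p=\max\{\sigma,\,1-\|(x+p)^+-x\|\}\,\big((x+p)^+-x\big). \tag{2.2}$$

Let $\psi(p)=g^Tp+\frac12p^TNp$ and $\bar\tau=g^TDg/(g^TDNDg)$. The Cauchy step is $p^C=-\tau Dg$. Here $\tau=\bar\tau$ if $x-\bar\tau Dg>0$, and $\tau=\theta/\|g^+\|_\infty$ otherwise, with $\theta\in(0,1)$. In both cases $\tau\le\bar\tau$. The *Cauchy test* [3, (3.15)] is

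$$\psi(\hat p)/\psi(p^C)\ge\beta,\qquad \beta\in(0,1). \tag{2.3}$$

A *gradient step* replaces $x$ by $x+\zeta p^G$, where

$$p^G_i=-\frac{g_i}{\lambda+g_i^+/x_i},\qquad \lambda\ge\bar\lambda,\quad 0<\zeta\le1, \tag{2.4}$$

and $\bar\lambda\in(0,1)$ is a fixed safeguard. It preserves strict feasibility. In AS_CBB, for $k\ge1$, the scalar $\lambda$ is the maximum of $\bar\lambda$ and a Rayleigh quotient of $H$. The length $\zeta$ is the first of $1,\gamma,\gamma^2,\dots$ for which

$$q(x_k+\zeta p^G)\le q_k^{\max}+\delta\zeta g_k^Tp^G. \tag{2.5}$$

Here $\gamma,\delta\in(0,1)$, and $q_k^{\max}$ is the largest of the last $m_0$ objective values, including $q_k$.

The *basic hybrid method* [3, §4] takes $\hat p$ if (2.3) holds. Otherwise it either takes a convex combination of $\hat p$ and $p^C$ with model value $\beta\psi(p^C)$, or calls AS_CBB. We call an iteration that takes $\hat p$ or this combination a *GREN iteration*. The *stagnation rule* [3, §7] adds ten AS_CBB steps after a GREN iteration with

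$$q_k-q_{k+1}\le10^{-4}(1+q_{k+1}). \tag{2.6}$$

Our main lower bound applies to the following larger class.

**Definition 2.1.** A *$J$-hybrid method* proceeds in rounds. In each round it first makes between $0$ and $J$ gradient steps (2.4), subject only to $q\le q(x_0)$ at the points generated. It then computes a Newton step, and moves to $x+\hat p$ if (2.3) holds. After the first failure of (2.3), its behaviour is unrestricted.

The basic hybrid method is $0$-hybrid. With the stagnation rule it is $10$-hybrid.

## 3. The test problems

The problems are built from Petri nets. A net has *places* $i$ with weights $\omega_i\in[1,2]$, and *transitions* $t$ with disjoint nonempty sets $I_t$ and $O_t$ of input and output places. Write $\omega(M)=\sum_{i\in M}\omega_i$.

We need sets of places $M_0,\dots,M_T$, each of cardinality $r$, which we call markings. With $F_k=\{t:I_t\subseteq M_k\}$, we require the following properties.

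- **(N1)** For $k<T$, the sets $I_t$ with $t\in F_k$ partition $M_k$, and the corresponding sets $O_t$ partition $M_{k+1}$.
- **(N2)** Any three consecutive markings are pairwise disjoint.
- **(N3)** $|I_t|,|O_t|\le2$, and each place is incident with at most five transitions.
- **(N4)** $\omega(M_k)=2r-k/T$.

In particular, $r/2\le|F_k|\le r$ for $k<T$. Sets with negative subscripts are empty. We use two nets.

*The path.* The places are $0,\dots,T$, with $\omega_i=2-i/T$. For $0\le t<T$, let $I_t=\{t\}$ and $O_t=\{t+1\}$. Then $M_k=\{k\}$ satisfies (N1)–(N4) with $r=1$.

*The counter.* Let $d\ge2$ and $T=2^d$. Take $r=2d-1$ binary registers $\mathsf b_0,\dots,\mathsf b_{d-1}$ and $\mathsf c_1,\dots,\mathsf c_{d-1}$, all initially zero. With the constant $\mathsf c_0=1$, update them simultaneously by

$$\mathsf b_j\leftarrow \mathsf b_j+\mathsf c_j \bmod 2,\qquad \mathsf c_{j+1}\leftarrow \mathsf b_j\mathsf c_j\qquad(0\le j<d), \tag{3.1}$$

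discarding $\mathsf c_d$.

There is one place for each register, value and phase in $\mathbb Z_3$. There is one transition for each $j$, each assignment of the registers read by rule $j$, and each phase. Its inputs record that assignment, and its outputs record the values written, in the next phase. The marking $M_k$ records all registers at time $k$, in phase $k\bmod3$.

Each register is read by one rule and written by one rule, which gives (N1). The phases give (N2). A place is an input of at most two transitions and an output of at most three, which gives (N3). There are $6r$ places and $6r$ transitions.

Give weight $2-v2^j/T$ to a place whose register has subscript $j$ and value $v$. The sum $\sum_{j\ge0}2^j\mathsf b_j+\sum_{j\ge1}2^j\mathsf c_j$ increases by one under (3.1) unless a nonzero carry is discarded. That can happen only when the sum is already at least $T$. Hence the sum equals $k$ at each time $k\le T$, and (N4) follows.

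*The objective.* Let $B\ge1$, $\nu,h>0$ and $0<\eta\le1/20$. Let $V$ have columns $\mathbf 1_{O_t}-B\mathbf 1_{I_t}$, and set

$$\Omega=\operatorname{diag}(\omega_i),\qquad \Xi=\operatorname{diag}(\xi_t),\qquad \xi_t=B\omega(I_t)-\eta.$$

With a variable $a_i$ for each place and a variable $z_t$ for each transition, define

$$q^{(1)}(a,z)=\frac\nu2\|a+Vz-h\eta\mathbf 1\|_\Omega^2+\frac\nu2\|z+h\mathbf 1\|_\Xi^2. \tag{3.2}$$

The nonnegative minimizer is $(h\eta\mathbf 1,0)$. The gradient there is $(0,\nu h\Xi\mathbf 1)$, so strict complementarity holds. Denote the optimal value by $q^*$.

The iterates will stay near the points

$$\bar x(k,Q)=h\,(\eta\mathbf 1+\mathbf 1_{M_k}-\eta\mathbf 1_Q,\ 0),\qquad Q\subseteq M_{k-1}\cup M_{k-2}.$$

By (N2) and (N4),

$$q^{(1)}(\bar x(k,Q))-q^*=\frac{\nu h^2}{2}\Big(2r-\frac kT+\eta^2\omega(Q)\Big),\qquad \omega(Q)\le4r. \tag{3.3}$$

**Lemma 3.1.** *Let $k<T$ and $\bar g=\nabla q^{(1)}(\bar x(k,Q))$. On the places, $\bar g=\nu h\Omega(\mathbf 1_{M_k}-\eta\mathbf 1_Q)$. On the transitions,*

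$$-5\eta\le\frac{\bar g_t}{\nu h}\le-\eta\quad(t\in F_k),\qquad \frac{3B}4\le\frac{\bar g_t}{\nu h}\le\xi_t+4+4B\eta\quad(t\notin F_k).$$

*Moreover, no place is frozen at a positive point with $5\|z\|_\infty\le h\eta$ and $4\nu^2\|a\|_\infty\le1$.*

*Proof.* Differentiation gives the formula on the places, and

$$\frac{\bar g_t}{\nu h}=B\omega(I_t\setminus M_k)+\omega(O_t\cap M_k)-\eta-\eta\omega(O_t\cap Q)+\eta B\omega(I_t\cap Q).$$

For $t\in F_k$, the first, second and last terms vanish. For $t\notin F_k$, the first term is at least $B$. The bounds follow from (N3).

At a point as in the last assertion, $(Vz)_i\le h\eta$, so $g_i\le2\nu a_i$. If $g_i>0$, then $g_i^2\le4\nu^2a_i^2\le a_i$. □

## 4. Solution of the Newton equation

We show that the Newton step nearly minimizes $q$ with the frozen variables held at zero. For use in Section 6, we consider the more general objective

$$q(a,z)=\frac\nu2\|a+Vz-h\bar a\|_\Omega^2+\frac\nu2\|z+h\mathbf 1\|_\Xi^2, \tag{4.1}$$

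with arbitrary $V$ and $\bar a$, and positive diagonal $\Omega$ and $\Xi=\operatorname{diag}(\xi_t)$.

**Lemma 4.1.** *Suppose that $\|V\|_1,\|V\|_\infty,\|\bar a\|_\infty\le K$, and that the diagonal entries of $\nu\Omega$ and $\nu\Xi$ lie in $[1/K,K]$. Let $0<x=(a,z)\le Kh\mathbf 1$, with no component of $a$ frozen. Let $F$ be the set of nonfrozen components of $z$, and put*

$$y=h(\bar a+V\mathbf 1_F,\ -\mathbf 1_F).$$

*If $nh$ is sufficiently small, then $\hat x=(\hat a,\hat z)=x+\hat p$ satisfies:*

*(a) $\|\hat x-y^+\|=O(nh^2)$;*

*(b) $\psi(\hat p)=q(y^+)-q(x)+O(n^{3/2}h^3)$;*

*(c) $\hat z_t=O(\sqrt n\,h)\,z_t$ for $t\in F$;*

*(d) for $t\notin F$,*

$$\hat z_t\le\max\{z_t,\,O(n^2h^3)\}\qquad\text{and}\qquad \hat z_t\le g_t(g_t-\nu h\xi_t)^++O(nh^{5/2}).$$

*The smallness threshold and the constants depend only on $K$ and $\Lambda$.*

*Proof.* We have

$$H=\nu\,\Gamma^T\operatorname{diag}(\Omega,\Xi)\,\Gamma,\qquad \Gamma=\begin{pmatrix}I&V\\0&I\end{pmatrix},\qquad \|\Gamma^{\pm1}\|^2\le2+\|V\|^2. \tag{4.2}$$

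Thus $\|H\|$ and $1/\lambda_{\min}$ are $O(1)$. Also $\|g\|_\infty=O(h)$, so $\|WDg\|$ and $\|\Delta\|$ are $O(\sqrt n\,h)$. The gradient $g(y)$ equals $\nu h\xi_t$ on the frozen indices and vanishes elsewhere.

Put $G=D^{-1}E$. On nonfrozen indices, $0\le G_{ii}\le x_i$. On frozen indices, $G_{tt}=g_t/z_t$ and $z_t/g_t<g_t=O(h)$. Define

$$p^0_i=y_i-x_i\quad(i\text{ not frozen}),\qquad p^0_t=-\nu h\xi_tz_t/g_t\quad(t\text{ frozen}).$$

Then $\|x+p^0-y\|_\infty=O(h^2)$. Consider the identity

$$Np^0+g=H(x+p^0-y)+\big(g(y)+Gp^0\big)+\Delta p^0.$$

The middle term is zero on frozen indices and $O(h^2)$ on each other index. Hence $\|Np^0+g\|=O(nh^2)$. Since $\|S\|\le1$ and

$$SNS\succeq\lambda_{\min}S^2+WE\succeq\min\{\lambda_{\min},1\}I,$$

condition (2.1) gives

$$\|S^{-1}(p-p^0)\|=O(nh^2). \tag{4.3}$$

In particular, $\|x+p-y\|=O(nh^2)$. By (2.2),

$$\hat x=(1-\vartheta)(x+p)^++\vartheta x,\qquad 0\le\vartheta\le\|(x+p)^+-x\|=O(\sqrt n\,h). \tag{4.4}$$

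This proves (a). For $t\in F$ we have $z_t+p_t=-h+O(nh^2)<0$, which proves (c).

For a frozen $t$, let $v=\sqrt{z_t/g_t}=O(\sqrt h)$. Since $S_{tt}\le v$, (4.3) yields

$$p_t=-\nu h\xi_tv^2+O(nh^2)v.$$

If $p_t\le0$, then $\hat z_t\le z_t$. Otherwise $v=O(nh)$, and both $p_t$ and $z_t=g_tv^2$ are $O(n^2h^3)$. This gives the first bound in (d). The second follows from (4.4), from $v^2<g_t$, and from

$$z_t+p_t=v^2(g_t-\nu h\xi_t)+O(nh^{5/2}).$$

Finally,

$$\psi(\hat p)=q(\hat x)-q(x)+\tfrac12\hat p^T(G+\Delta)\hat p.$$

By (a), $q(\hat x)-q(y^+)=O(n^{3/2}h^3)$. As $\|\hat p\|^2=O(nh^2)$, the same bound holds for the contributions of $\Delta$ and of the nonfrozen part of $G$. On frozen indices we have $|\hat p_t|\le|p_t|$, $G_{tt}(p_t^0)^2=O(h^3)$ and $G_{tt}\le S_{tt}^{-2}$. By (4.3), their total contribution is $O(nh^3+n^2h^4)=O(nh^3)$. This proves (b). □

We also need a bound for the Cauchy step. Put $\chi=\sum_ix_i(g_i^+)^2$. Then $g^TDg=\|g^-\|^2+\chi$ and $\|Dg\|\ge\|g^-\|$. If $g^-\ne0$, it follows that

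$$\tau\le\frac{1+\chi/\|g^-\|^2}{\lambda_{\min}},\qquad 0<-\psi(p^C)\le\tau\big(\|g^-\|^2+\chi\big). \tag{4.5}$$

## 5. The basic method on well-conditioned problems

On problem (3.2), a projected Newton step advances the marking and gains about $h^2/T$. The Cauchy step gains only $O(nh^3)$. Thus $T$ can be almost as large as $1/h$ while every Newton step passes the test.

**Theorem 5.1.** *Fix $\nu>0$ and $\Lambda\ge0$. There is $c>0$ such that, for every sufficiently large $d$, the following holds with $n=24d-12$ and $T=2^d$.*

*There is a problem (1.1) with a strictly complementary solution, where $A$ is square, has at most six nonzeros in each row and column, and has condition number at most 44. The spectrum of $H$ lies in $[\nu/22,88\nu]$. For a suitable $x_0>0$, every sequence $x_{k+1}=x_k+\hat p_k$ satisfies*

$$\frac{\psi_k(\hat p_k)}{\psi_k(p_k^C)}\ge c\sqrt n\quad(k<T),\qquad f_k>\frac{f_0}2\ge\frac{c}{(nT)^2}\quad(k\le T).$$

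*In particular, the basic hybrid method makes $T>2^{n/24}$ iterations without calling AS_CBB and without halving the gap.*

*Proof.* Use (3.2) for the counter, with

$$B=1,\qquad h=\frac{c_0}{n^{3/2}T},\qquad \eta=\sqrt h,$$

where $c_0>0$ will be fixed below. Constants in this proof depend only on $\nu$ and $\Lambda$.

Take $A=\sqrt\nu\operatorname{diag}(\Omega,\Xi)^{1/2}\Gamma$. The diagonal weights lie in $[1,4]$, and $\|V\|^2\le\|V\|_1\|V\|_\infty\le20$. The assertions about $A$ and $H$ follow from (N3) and (4.2).

Put $\bar x_k=\bar x(k,M_{k-1})$ and $x_0=\bar x_0+h^3(0,\mathbf 1)$. We prove by induction that $x_k=(a,z)$ satisfies

$$\|x_k-\bar x_k\|\le C_1nh^2,\qquad \|z\|_\infty\le h^{5/2}, \tag{5.1}$$

where $C_1\ge1$ is the constant in Lemma 4.1(a). This is not circular. For large $d$, (5.1) implies $x_k\le2h\mathbf 1$, so $K$ can be chosen independently of $C_1$.

Suppose that (5.1) holds for some $k<T$. Since $h$ is exponentially small in $n$, the gradient at $x_k$ differs from the gradient at $\bar x_k$ by $O(nh^2)=o(h\eta)$. Lemma 3.1 gives

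$$g_t\le-\nu h\eta/2\quad(t\in F_k),\qquad g_t\ge\nu h/2\quad(t\notin F_k). \tag{5.2}$$

It also shows that no place is frozen. By (5.1) and (5.2), the nonfrozen transitions are exactly those of $F_k$.

By (N1), $V\mathbf 1_{F_k}=\mathbf 1_{M_{k+1}}-\mathbf 1_{M_k}$. The point $y$ of Lemma 4.1 therefore satisfies $y^+=\bar x_{k+1}$. Parts (a), (c) and the first bound in (d) give (5.1) for $k+1$.

Part (b), together with (3.3) and (5.1), yields

$$-\psi_k(\hat p_k)=\frac{\nu h^2}{2T}+O(n^{3/2}h^3)=\Big(\frac{\nu}{2c_0}+O(1)\Big)n^{3/2}h^3.$$

Fix $c_0$ so that this is at least $n^{3/2}h^3$.

By (5.2) and $|F_k|\ge n/24$, the quantity $\|g^-\|^2$ is at least a constant times $nh^3$. By Lemma 3.1 and (5.1), it is also $O(nh^3)$. Since $\chi=O(nh^3)$, (4.5) gives $-\psi_k(p_k^C)=O(nh^3)$. This proves the bound on the ratio.

Finally, (3.3) and (5.1) give $f_k=\nu h^2(r+O(1))$ for all $k\le T$. As $r=n/12$, the bounds on the gap follow. □

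The ratio in the theorem tends to infinity with $n$. Raising $\beta$, even to a fixed value above one, therefore does not help. Neither does replacing AS_CBB by another fallback, since the fallback is never called.

## 6. Hybrid methods with arbitrary gradient steps

Forced gradient steps would solve the preceding problem quickly. We now add $J$ variables with large curvature. Each projected Newton step displaces them slightly from their optimal values. The displacement is chosen so that $J$ gradient steps can have a large total length only at the price of a large increase in $q$.

We use a weighted form of Markov's inequality. Let $\mu_j=\sin^2(j\pi/(2J))$ for $0\le j\le J$, and let $\ell_j$ be the Lagrange polynomials for these nodes. Note that $\mu_j\ge J^{-2}$ for $j\ge1$.

The sign of $\ell_j'(0)$ is $(-1)^{j-1}$. The polynomial $\cos(J\arccos(1-2\mu))$ takes the value $(-1)^j$ at $\mu_j$ and has derivative $-2J^2$ at zero. Interpolating it shows that the numbers $m_j=|\ell_j'(0)|/(2J^2)$ sum to one. By the Cauchy-Schwarz inequality, every polynomial $P$ of degree at most $J$ satisfies

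$$|P'(0)|\le2J^2\Big(|P(0)|+\Big(\sum_{j=1}^Jm_jP(\mu_j)^2\Big)^{1/2}\Big). \tag{6.1}$$

**Theorem 6.1.** *There is a constant $C_\beta$, depending only on $\beta$, with the following property. Fix $J\ge1$, $\nu>0$, the parameters $\Lambda$ and $\bar\lambda$, and either net of Section 3.*

*There are a problem (1.1), obtained from (3.2) by adding $J$ variables, and a point $x_0>0$ such that:*

- *the solution is strictly complementary and $\kappa\le C_\beta J^2rT$;*
- *every $J$-hybrid method started at $x_0$ takes more than $T/2$ projected Newton steps in order to reach $f\le f(x_0)/2$.*

*Proof.* Let $\rho>0$ be a small constant depending only on $\beta$. Set

$$B=100,\qquad \eta=\frac{\rho}{\sqrt{rT}},\qquad L=\frac{J^2rT}{\rho^4},\qquad \mathcal E=\frac{\rho^4}T,\qquad \varphi_j=\Big(\frac{\mathcal Em_j}{L\mu_j}\Big)^{1/2}\quad(1\le j\le J).$$

For a large number $U$, add variables $u_1,\dots,u_J$ and let $q=q^{(1)}+q^{(2)}$, where

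$$q^{(2)}=\frac\nu2\sum_{j=1}^JL\mu_jR_j^2,\qquad R_j=u_j-Uh+\varphi_j\frac{\mathbf 1^Tz}{r}.$$

In this proof, the constants in $O(\cdot)$ are absolute. We choose $\rho$ first, then $U$, and finally $h$. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly over all choices of the method, by taking $U$ large and then $h$ small. We use $o(h)$ and $o(h^2)$ accordingly.

The objective has the form (4.1), with $(a,u)$ in place of $a$. Lemma 4.1 thus applies with constants independent of $h$. The solution is $a=h\eta\mathbf 1$, $u=Uh\mathbf 1$, $z=0$. It is strictly complementary, and the optimal value is still $q^*$.

We have $1\le L\mu_j\le L$ and $\|\varphi\|^2\le1/T$. The rows appended to $V$ form the matrix $\varphi\mathbf 1^T/r$, whose norm is $O(1)$ for both nets. Hence $\kappa=O(L)$ by (4.2).

Start from $(a,z)=\bar x(0,\emptyset)+h^3(0,\mathbf 1)$ and $u=h(U\mathbf 1+\varphi)$. Then

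$$f(x_0)=\nu h^2\big(r+O(\mathcal E)+o(1)\big)\le\tfrac54\nu rh^2. \tag{6.2}$$

Number the rounds from zero. We claim that at the start of each round $k\le T/2$ there are a point $\bar x=\bar x(k,Q)$ and a scalar $s\in[1/2,2]$ such that

$$\begin{gathered}\|(a,z)-\bar x\|_\infty\le h^{7/4},\qquad \|u-h(U\mathbf 1+s\varphi)\|_\infty\le h^{7/4},\\ z_t\le2100\,\nu^2h^2\quad(t\notin F_{k-1}).\end{gathered} \tag{6.3}$$

This holds for $k=0$. Assume it for round $k$. Let $x^0,\dots,x^{J'}$, with $J'\le J$, be the points of this round before its Newton step. If the step from $x^l$ uses $\zeta_l$ and $\lambda_l$, put

$$\alpha_l=\frac{\nu\zeta_l}{\lambda_l},\qquad \Sigma_l=\sum_{i<l}\alpha_i,\qquad Y_l=\Big(\frac{q^{(2)}(x^l)}{\nu h^2}\Big)^{1/2}.$$

*Step 1: the total steplength is small.* At feasible points, $f\ge q^{(2)}+\nu h\mathbf 1^Tz$. The level set condition and (6.2) give

$$Y_l^2\le2r,\qquad \mathbf 1^Tz^l\le2rh. \tag{6.4}$$

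Consequently $|R_j^l|\le2\sqrt r\,h$ and $|u_j^l-Uh|\le(2\sqrt r+2)h$. The derivative of $q$ with respect to $u_j$ is $\nu L\mu_jR_j$, so its ratio to $u_j$ is $o(1)$. Since $\lambda_l\ge\bar\lambda$, formula (2.4) gives

$$u_j^{l+1}=u_j^l-\alpha_lL\mu_jR_j^l+o(h).$$

Define polynomials of degree at most $J$ by

$$P_0=s+\frac{\mathbf 1^Tz^0}{rh},\qquad P_{l+1}(\mu)=(1-\alpha_lL\mu)P_l(\mu)+\frac{\mathbf 1^T(z^{l+1}-z^l)}{rh}.$$

Within one round, errors are amplified by at most $(1+\nu L/\bar\lambda)^J$, which is independent of $U$ and $h$. Therefore $R_j^l=h\varphi_jP_l(\mu_j)+o(h)$, and

$$\Big(\sum_{j=1}^Jm_jP_l(\mu_j)^2\Big)^{1/2}=\sqrt{2/\mathcal E}\;Y_l+o(1).$$

The recurrence and (6.4) also give

$$P_l(0)=s+\frac{\mathbf 1^Tz^l}{rh}\in[\tfrac12,4],\qquad -P_l'(0)=L\sum_{i<l}\alpha_iP_i(0)\ge\tfrac12L\Sigma_l.$$

Applying (6.1), we obtain

$$\Sigma_l=O\Big(\frac{\rho^4}{rT}+\frac{\rho^2Y_l}{r\sqrt T}\Big).$$

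By (6.4) and the arithmetic-geometric mean inequality, respectively,

$$\Sigma_l=O(\rho\eta),\qquad r\Sigma_l=O(\rho^2)\Big(\frac1T+Y_l^2\Big). \tag{6.5}$$

*Step 2: the Newton step advances the marking.* By the Cauchy-Schwarz inequality and (6.4), the contribution of $q^{(2)}$ to $g_t$ satisfies

$$\frac\nu r\Big|\sum_jL\mu_j\varphi_jR_j^l\Big|\le\frac{\nu h}r\sqrt{2\mathcal E}\,Y_l\le2\rho\eta\nu h. \tag{6.6}$$

The Hessian of $q^{(1)}$ has infinity norm $O(\nu)$. As long as $\|(a^l,z^l)-\bar x\|_\infty\le h$, the next gradient step thus changes each component of $(a,z)$ by $O(\alpha_lh)$. For small $\rho$, induction on $l$ and (6.5) give

$$\|(a^l,z^l)-\bar x\|_\infty\le h^{7/4}+O(\Sigma_lh)=O(\rho\eta h). \tag{6.7}$$

Lemma 3.1, (6.6) and (6.7) now show that, at every $x^l$,

$$g_t\le-\nu h\eta/2\quad(t\in F_k),\qquad 50\,\nu h\le g_t\le\nu h(\xi_t+5)\quad(t\notin F_k). \tag{6.8}$$

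In particular, the gradient steps do not increase $z_t$ for $t\notin F_k$.

Consider the last point $x=x^{J'}$. No place is frozen, by Lemma 3.1 and (6.7). No $u_j$ is frozen, since $u_j\ge h$ while its squared derivative is at most a fixed multiple of $h^2$. Every transition outside $F_k\cup F_{k-1}$ is frozen, since $2100<50^2$. Thus the set in Lemma 4.1 is

$$F=F_k\cup F',\qquad F'\subseteq F_{k-1}.$$

Let $Q'=M_k\cup\bigcup_{t\in F'}I_t$. By (N1) and (N2), the vector $V\mathbf 1_F$ equals $1$ on $M_{k+1}$, is at most $1-B$ on $Q'$, and vanishes on the other places. Hence $y^+$ has components

$$(a,z)=\bar x(k+1,Q'),\qquad u=h(U\mathbf 1+s'\varphi),\qquad s'=|F|/r\in[\tfrac12,2]. \tag{6.9}$$

Lemma 4.1(a) gives the first two bounds of (6.3) at $\hat x$, with $k+1$ in place of $k$. For $t\in F'$, part (c) and $z_t\le h^{7/4}$ give $\hat z_t=o(h^2)$. For $t\notin F$, the second bound in (d), with (6.8) and $\xi_t\le400$, gives

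$$\hat z_t\le2025\,\nu^2h^2+o(h^2).$$

So (6.3) holds for the next round, provided the Newton step passes the test.

*Step 3: the test is passed.* Let $w\ge0$ be any vector, and let $v$ be the $(a,z)$ part of $x^l+w$ minus $\bar x$. With $\bar g$ as in Lemma 3.1, (4.2) gives an absolute constant $c_1>0$ such that

$$q^{(1)}(x^l+w)\ge q^{(1)}(\bar x)+(\bar g^+)^Tv-(\bar g^-)^Tv+c_1\nu\|v\|^2.$$

We have $v_t\ge0$ on all transitions, and only $r$ places have $\bar g_i>0$. Thus (6.7) gives

$$(\bar g^+)^Tv\ge-O(r\Sigma_l)\nu h^2-o(h^2).$$

The vector $\bar g^-$ has at most $3r$ nonzero entries, each $O(\nu h\eta)$. Completing the square bounds the sum of the last two terms below by $-O(r\eta^2)\nu h^2$. Using (6.5), we find an absolute constant $C_2$ such that

$$q^{(1)}(x^l+w)\ge\underline q_l:=q^{(1)}(\bar x)-C_2\rho^2\Big(\frac1T+Y_l^2\Big)\nu h^2\qquad\text{for all }w\ge0. \tag{6.10}$$

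At $x=x^{J'}$, write $Y=Y_{J'}$ and $X=q(x)-\underline q_{J'}$. Taking $w=0$ in (6.10) shows that $X\ge Y^2\nu h^2$.

By (6.8), $\|g^-\|\ge\nu h\eta/2$, whereas $\chi=o(h^2)$. Thus $\tau$ stays bounded as $h\to0$, by (4.5). The Cauchy step

$$p^C=\tau g^--\tau\operatorname{diag}(x)g^+$$

therefore differs from the nonnegative vector $\tau g^-$ by at most a fixed multiple of $h^2$. Since $N\succeq H$ and $q^{(2)}\ge0$, (6.10) gives

$$-\psi(p^C)\le q(x)-q(x+p^C)\le X+o(h^2). \tag{6.11}$$

On the other hand, (3.3) and (6.9) imply

$$q(y^+)\le q^{(1)}(\bar x)+\nu h^2\Big(-\frac1{2T}+2r\eta^2+2\mathcal E\Big).$$

By Lemma 4.1(b), there is an absolute constant $C_3$ with

$$-\psi(\hat p)\ge X+\nu h^2\Big(\frac1{2T}-C_3\rho^2\Big(\frac1T+Y^2\Big)\Big)-o(h^2).$$

Require $C_3\rho^2\le\min\{1-\beta,1/8\}$. As $X\ge Y^2\nu h^2$, we obtain

$$-\psi(\hat p)\ge\beta X+\frac{\nu h^2}{4T}.$$

Together with (6.11), this proves (2.3) and completes the induction.

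Finally, in each round $k\le T/2$, (3.3), (6.4) and (6.10) give

$$f(x^l)\ge\nu h^2\big(r-\tfrac14-O(\rho^2r)\big)\ge\tfrac23\nu rh^2>\tfrac12f(x_0).$$

The gap is therefore not halved until at least $\lfloor T/2\rfloor+1$ Newton steps have been taken. □

**Corollary 6.2.** *Let $\kappa_0/J^2$ be sufficiently large. There are a problem with $\kappa\le\kappa_0$ and a starting point from which every $J$-hybrid method needs $\Omega(\kappa_0/J^2)$ Newton steps to halve the gap. With only $n=O(J+\log\kappa_0)$ variables, it can need $\Omega(\kappa_0/(J^2\log\kappa_0))$ Newton steps. The constants depend only on $\beta$.*

*Proof.* For the first assertion, use the path with $T=\lfloor\kappa_0/(C_\beta J^2)\rfloor$. For the second, use the counter with the largest $d$ such that $C_\beta J^2(2d-1)2^d\le\kappa_0$. □

## 7. Scaling of the problem

In [3, §6], each column of $A$ is divided by its 1-norm before the method is applied. Both lower bounds can be realized, after adding rows, by matrices that this scaling leaves unchanged.

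Write $H=\nu H_1$, choose $0<c<\lambda_{\min}(H_1)$, and let $H_1-cI=\Pi^T\Pi$ be a Cholesky factorization. Suppose that each column $\Pi_j$ satisfies

$$\sqrt\nu\,\big(\|\Pi_j\|_1+\sqrt c\big)\le1. \tag{7.1}$$

For each $j$, append to $\sqrt\nu\,\Pi$ some rows that are nonzero only in column $j$. Choose their entries to form a vector with Euclidean norm $\sqrt{\nu c}$ and 1-norm $1-\sqrt\nu\|\Pi_j\|_1$. This is possible because the ratio of the 1-norm to the Euclidean norm on $\mathbb R^s$ takes every value in $[1,\sqrt s]$.

The resulting matrix $\tilde A$ has columns of unit 1-norm, and $\tilde A^T\tilde A=H$. With $\tilde b=\tilde AH^{-1}A^Tb$, the objective changes at most by a constant, so the proofs above apply.

It remains to arrange (7.1). In Theorem 6.1, $H_1$ does not depend on $\nu$, $U$ or $h$, so we take $\nu$ small. In Theorem 5.1, take $c=1/44$ and order the variables by their subscript $j$ in (3.1). Then $H_1$ and $\Pi$ have bounded bandwidth and bounded entries. A single value of $\nu$ thus works for all $d$.

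## 8. Upper bounds

We now show that the dependence on $\kappa$ in Section 6 is sharp, and that the dependence on the accuracy in Section 5 is sharp up to logarithms. The treatment of the nonmonotone linesearch follows standard lines [7].

**Theorem 8.1.** *Fix the parameters of the hybrid method, and let $\bar\kappa=\max\{\lambda_{\max},\bar\lambda\}/\lambda_{\min}$.*

*(i) With the stagnation rule, the method reaches $f\le\epsilon f_0$ in $O(\bar\kappa\log(2/\epsilon))$ iterations, for $0<\epsilon<1$. This holds for any positive number of forced AS_CBB steps in that rule.*

*(ii) Let $K\ge1$ bound $\|x\|_\infty$ and $\|g(x)\|_\infty$ on $\{x\ge0:q(x)\le q_0\}$. The basic method reaches $f\le\epsilon^2$ in $O(1+\sqrt n/\epsilon)$ iterations. Here the constant also depends on $K$ and on positive lower and upper bounds for the spectrum of $H$.*

*Proof.* Strong convexity gives $f(x)\le\sum_i\phi_i$, where

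$$\phi_i=\max_{v\le x_i}\Big(g_iv-\frac{\lambda_{\min}}2v^2\Big).$$

These numbers satisfy

$$0\le\phi_i\le\frac{g_i^2}{2\lambda_{\min}},\qquad \phi_i\le x_ig_i\ \text{ if }g_i\ge0. \tag{8.1}$$

Put $f_k^{\max}=q_k^{\max}-q(x^*)$. A GREN iteration does not increase $f$, because $N\succeq H$. Together with (2.5), this shows that $f_k^{\max}$ is nonincreasing.

Consider an AS_CBB iteration with $k\ge1$, so that $\lambda_{\min}\le\lambda\le\bar\kappa\lambda_{\min}$. By (8.1), $\phi_i(\lambda_{\min}+g_i^+/x_i)\le\frac32g_i^2$. Hence

$$-g^Tp^G\ge\frac{2\lambda_{\min}}{3\lambda}f_k.$$

Also $\|p^G\|^2\le-g^Tp^G/\lambda$. Writing $Z=-\zeta g^Tp^G$, we get

$$f(x_k+\zeta p^G)\le f_k-Z+\frac{\lambda_{\max}\zeta}{2\lambda}Z. \tag{8.2}$$

Condition (2.5) therefore holds whenever $\zeta\le2(1-\delta)\lambda/\lambda_{\max}$. The accepted length is thus at least $\gamma(1-\delta)\lambda/(\bar\kappa\lambda_{\min})$. It follows that $f_k=O(\bar\kappa)Z$, and then $f_{k+1}=O(\bar\kappa)Z$ by (8.2). Since $\delta Z\le f_k^{\max}-f_{k+1}$, there is $c>0$ with

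$$f_{k+1}\le(1-c/\bar\kappa)f_k^{\max}. \tag{8.3}$$

For (i), note that a GREN iteration violating (2.6) has $f_{k+1}\le f_k/(1+10^{-4})$. After decreasing $c$, it too satisfies (8.3). Thus at least one of any two consecutive iterations with $k\ge1$ satisfies (8.3). The bound so obtained holds for all later iterates, since each later iteration either does not increase $f$ or satisfies (8.3). Therefore $f^{\max}$ contracts by the factor $1-c/\bar\kappa$ every $m_0+2$ iterations.

For (ii), we have $\|D^{1/2}ND^{1/2}\|\le(\lambda_{\max}+2)K$. Hence $\tau\ge\theta/((\lambda_{\max}+2)K)$. By (8.1),

$$D_{ii}g_i^2\ge\begin{cases}\sqrt{2\lambda_{\min}}\;\phi_i^{3/2}&\text{if }g_i\ge0,\\ (2\lambda_{\min}\phi_i)^{3/2}/K&\text{if }g_i<0.\end{cases}$$

Moreover, $-\psi(p^C)\ge\frac\tau2g^TDg$ and $\sum_i\phi_i^{3/2}\ge f^{3/2}/\sqrt n$. Every GREN iteration thus satisfies, for some $c'>0$,

$$f_{k+1}\le f_k-c'f_k^{3/2}/\sqrt n. \tag{8.4}$$

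Let $0<\Phi\le f_0$. By (8.1), $\Phi/n\le K^2/(2\lambda_{\min})$. Then (8.3) and (8.4) give a constant $c''>0$ such that every iteration with $k\ge1$ satisfies

$$f_{k+1}\le\max\big\{\Phi,\ (1-c''\sqrt{\Phi/n})f_k^{\max}\big\}.$$

So $f^{\max}$ falls from $2\Phi$ to $\Phi$ within $O(\sqrt{n/\Phi})$ iterations. Summing over $\Phi=2^i\epsilon^2$ proves (ii). □

If $\bar\lambda\le\lambda_{\max}$, then $\bar\kappa=\kappa$. This holds for the problems of Section 6 with $\nu=1$. On such problems, the worst-case cost of halving the gap with the stagnation rule is therefore $\Theta(\kappa)$ iterations.

For the basic method, consider problems with $K=1$, spectrum in $[1/22,88]$ and $n\le24\log_2(1/\epsilon)$. Apply Theorem 5.1 with $\nu=1$ and the largest $d$ for which $c/(nT)^2\ge\epsilon^2$. For small $\epsilon$ this problem belongs to the class, since $\|x\|$ and $\|g\|$ are $O(\sqrt n\,h)$ on its level set. The worst-case number of iterations needed for $f\le\epsilon^2$ is consequently between

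$$\Omega\Big(\frac{1}{\epsilon\log(1/\epsilon)}\Big)\qquad\text{and}\qquad O\Big(\frac{\sqrt{\log(1/\epsilon)}}{\epsilon}\Big).$$

On the same class, AS_CBB alone needs only $O(\log(1/\epsilon))$ iterations, by (8.3).

## 9. Conclusions

The scaled Cauchy test can accept exponentially many projected Newton steps on a well-conditioned problem while the gap stays almost unchanged. The stagnation rule, introduced in [3] as an implementation device, removes this behaviour and gives a global linear rate. Its linear dependence on $\kappa$ cannot be improved by any choice of switching times or gradient steplengths within the class of $J$-hybrid methods with fixed $J$.

We have not shown that the dependence on $J$ is sharp. The lower bounds also do not cover a linesearch along the projected Newton step, or a test that may reject steps satisfying (2.3). A better worst-case order requires leaving the class in some such way, or letting the number of gradient steps per Newton step grow with $\kappa$.
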